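\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Testing for subsphericity under four moments, with many spikes of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the null behaviour of the classical test of subsphericity for data generated from independent components with finite fourth moments. The sample size $n$ and the dimension $p$ may diverge at arbitrary rates, the number of spikes may be any $o(\min\{n,p\})$, and the sizes and directions of the spikes are unrestricted. To leading order, the statistic is an asymptotically normal variable minus an explicit function of the spikes. This gives a necessary and sufficient condition for the limit law of Schott (2006) and Virta (2021). When $p/n\to\infty$ and the number of spikes is fixed, the order that the spikes must exceed drops from $(p/n)^2$ to $(p/n)^{1/2}$. The result confirms Virta's universality conjecture for this model and identifies the additive correction suggested by his simulations. We also obtain a sharp condition for consistent estimation of a fixed latent dimension by forward testing.
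\end{abstract}

\section{Introduction}

Before principal components can be used to reduce a data set, one must decide how many of them carry signal. In the spiked model, the $p\times p$ covariance matrix has $d$ leading eigenvalues and the other $p-d$ share a common value, so the decision amounts to inference on $d$. A classical tool is the sphericity statistic of John (1971), applied to the smallest eigenvalues of the sample covariance matrix $S_n$. Let $m_{\ell,r}(S_n)$ be the average of the $\ell$th powers of the $r$ smallest eigenvalues. The hypothesis $H_{0k}:d=k$ is tested with
\[
T_{n,k}=\frac{m_{2,p-k}(S_n)}{m_{1,p-k}(S_n)^2}-1,\qquad g_{n,k}=(n-k-1)T_{n,k}-(p-k).
\]

For Gaussian data with a fixed number of diverging spikes, Schott (2006) and Virta (2021) gave sufficient conditions for $g_{n,d}\rightsquigarrow\mathcal N(1,4)$ as $n,p\to\infty$. Virta raised two further questions. Does the limit persist for non-Gaussian data with the same first four moments? When the spikes are too weak, can it be restored by an additive correction?

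Section 2 answers both questions through one expansion of $g_{n,d}$, in which $d$ may also grow. Section 3 treats power and dimension estimation. Section 4 compares the theory with Virta's simulations, and Section 5 describes what remains open. The proofs are in the appendices.

\section{High-dimensional testing under arbitrary spikes}

We work under two assumptions, in which $p=p_n$ and $d=d_n$.

\begin{assumption}\label{a1}
The observations are $x_i=\mu_n+\Gamma_nz_i$, $i=1,\dots,n$, where $\mu_n\in\mathbb R^p$ and $\Gamma_n\in\mathbb R^{p\times p}$ are non-random. The entries of $Z=(z_1,\dots,z_n)$ are i.i.d.\ from a fixed distribution with mean $0$, variance $1$ and fourth moment $3+\kappa<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The matrix $\Sigma_n=\Gamma_n\Gamma_n'$ has $p-d$ eigenvalues equal to $\sigma^2>0$, and its other eigenvalues are $\lambda_{n1}\ge\dots\ge\lambda_{nd}\ge\sigma^2$. Moreover, $p\to\infty$ and $1\le d=o(\min\{n,p\})$.
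\end{assumption}

The two closest results assume normality, fixed $d$ and $\lambda_{nd}\to\infty$. Schott (2006) takes $p/n\to\gamma\in(0,\infty)$; as Virta (2021) points out, his proof omits $\gamma=1$. Theorem 1 of Virta (2021) covers $\gamma=0$, and also $\gamma=\infty$ provided that $p/(n\sqrt{\lambda_{nd}})\to0$.

Without spikes, the non-Gaussian limit $\mathcal N(1+\kappa,4)$ is due to Wang and Yao (2013) and Li and Yao (2016). With spikes, spectral sums have been studied for $\gamma\in(0,\infty)$. Wang et al.\ (2014) and Liu et al.\ (2023) treat sums over the whole spectrum. Passemier et al.\ (2017) and Jiang (2022) remove a fixed number of outlying eigenvalues, and the latter allows non-Gaussian data with general eigenvectors. The leading eigenvalues themselves have also been studied when $p$ and $n$ have different orders (Bloemendal et al., 2016; Seo, 2026) and when their number grows like a small power of $n$ (Cai et al., 2020; Hu et al., 2020).

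To state our result, measure the spikes in units of the phase transition threshold of Baik et al.\ (2005),
\[
\theta_{nj}=\sqrt{\frac np}\left(\frac{\lambda_{nj}}{\sigma^2}-1\right),
\]
and set
\[
\Delta_n=\sum_{j=1}^dh(\theta_{nj}),\qquad
h(t)=\begin{cases}2-t^2,&0\le t\le1,\\ t^{-2},&t>1.\end{cases}
\]
Let $\xi_n=np\,\tr\{(ZZ')^2\}/\{\tr(ZZ')\}^2-n-p$. This is John's statistic for the unobserved matrix $Z$, and it does not involve $\Gamma_n$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, as $n\to\infty$,
\[
g_{n,d}=\xi_n-\Delta_n+o_p(1+\Delta_n),\qquad\text{where}\quad \xi_n\rightsquigarrow\mathcal N(1+\kappa,4).
\]
\end{theorem}

\begin{corollary}\label{c1}
Under Assumptions \ref{a1} and \ref{a2}:
\begin{enumerate}
\item[i)] if $\Delta_n=O(1)$, then $g_{n,d}+\Delta_n\rightsquigarrow\mathcal N(1+\kappa,4)$;
\item[ii)] if $\Delta_n\to\infty$, then $g_{n,d}/\Delta_n\to_p-1$;
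\item[iii)] $g_{n,d}\rightsquigarrow\mathcal N(1+\kappa,4)$ if and only if, with $1/0=\infty$,
\begin{equation}\label{iff}
\frac pn\sum_{j=1}^d\frac{\sigma^4}{(\lambda_{nj}-\sigma^2)^2}\to0.
\end{equation}
\end{enumerate}
\end{corollary}

For fixed $d$, condition \eqref{iff} says that $\theta_{nd}\to\infty$. If $p/n\to\infty$, it replaces Virta's $\lambda_{nd}\gg(p/n)^2$ by $\lambda_{nd}\gg(p/n)^{1/2}$. If $p/n\to0$, the spikes may stay bounded or even converge to $\sigma^2$. The case $p/n\to1$ is included. The distribution of the data enters only through $\kappa$, so the third moment need not match the Gaussian one. Finally, since $\Delta_n\ge0$, the upper-tailed test calibrated by $\mathcal N(1+\kappa,4)$ has asymptotic level at most the nominal one for every sequence of spikes.

When $d$ and the spikes are fixed and $\gamma\in(0,\infty)$, the function $h$ can be anticipated from Wang et al.\ (2014) and Baik and Silverstein (2006), by subtracting the limits of the leading eigenvalues from the full spectral sums. This argument breaks down for many or large spikes, because the subtracted terms then have non-negligible fluctuations.

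We instead follow Schott (2006) in comparing the smallest eigenvalues with those of a Schur complement. Without normality this matrix is not Wishart, nor is it independent of the other blocks. We control it by Lindeberg's replacement method, applied pathwise with a forward and a backward martingale, a device reminiscent of Lyons and Zheng (1988). The effect of the spikes is then read off from a $d\times d$ determinant, as is customary for low-rank perturbations (Benaych-Georges and Nadakuditi, 2011).

\section{Power analysis and dimension estimation}

Forward testing stops at the first hypothesis that is not rejected. Given thresholds $\zeta_n\to\infty$, it returns
\[
\hat d=\min\{k\ge0:g_{n,k}\le\zeta_n\}.
\]
Theorem \ref{t1} shows that $\hat d$ asymptotically never exceeds $d$. Whether it stops too early is governed by the next result, in which $\tau_n=\min\{\theta_{nd},\sqrt{np}/d\}$.

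\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}:
\begin{enumerate}
\item[i)] if $\theta_{nd}\to\infty$ and $\Delta_n=o(\tau_n^2)$, then $\PP(\min_{k<d}g_{n,k}\ge\tau_n^2/40)\to1$;
\item[ii)] if $\theta_{nd}=O(1)$, then $g_{n,d-1}$ is bounded above in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c2}
In case i), $\PP(\hat d=d)\to1$ whenever $\zeta_n\to\infty$ and $\zeta_n=o(\tau_n^2)$. In case ii), $\PP(\hat d<d)\to1$ whenever $\zeta_n\to\infty$. Hence, for fixed $d$, some diverging thresholds make $\hat d$ consistent if and only if $\theta_{nd}\to\infty$.
\end{corollary}

The hypotheses of Theorem 2 and Corollary 1 of Virta (2021) imply $\lambda_{nd}^2/p\to\infty$, and hence $\tau_n^2/n\to\infty$. Those results are therefore special cases, and they too hold without normality. If $d$ is fixed, $p\asymp n^\alpha$ and $\lambda_{nd}-\sigma^2\asymp n^\beta$, the exact region of consistency is $\beta>(\alpha-1)/2$.

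\section{Numerical examples}

We evaluate our formulas in the four Gaussian settings of Virta (2021); no new simulations are reported. Settings 1 and 2 have $p=n^{3/4}$, and Settings 3 and 4 have $p=n^{3/2}$. Since Assumption \ref{a2} allows a spike equal to $\sigma^2$, Theorem \ref{t1} also describes $g_{n,d+1}$, whose shift is $\Delta_n+2$. The table gives the limiting rejection rates of the two-sided $5\%$ test, next to the rates Virta observed at his two sample sizes.

\begin{center}
\begin{tabular}{ccccccc}
\hline
&&&\multicolumn{2}{c}{$H_{0d}$}&\multicolumn{2}{c}{$H_{0,d+1}$}\\
Setting&$\theta_{nd}\sim$&$\lim\Delta_n$&limit&observed&limit&observed\\
\hline
1&$n^{5/8}$&0&.050&.053, .051&.170&.115, .138\\
2&$n^{3/8}$&0&.050&.054, .051&.170&.122, .131\\
3&$n^{5/4}$&0&.050&.051, .053&.170&.102, .124\\
4&$1$&1&.079&.091, .093&.323&.211, .261\\
\hline
\end{tabular}
\end{center}

Setting 4 lies at the phase transition, and the limit of $g_{n,d}$ there is $\mathcal N(0,4)$. The displacement of about $1.35$ that Virta found at $n=36$ lies between $\Delta_{36}\approx1.65$ and the limit $1$. Corollary \ref{c2} also explains the success of forward testing in Setting 2, which his conditions did not cover.

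\section{Discussion}

Some restriction on $d$ is needed in Theorem \ref{t1}. Indeed, $g_{n,d}\ge-(p-d)$, so the expansion fails if $n>p$, $d=p/2$ and all $\theta_{nj}$ vanish. We do not treat $d$ proportional to $\min\{n,p\}$. When $\Delta_n\to\infty$, we identify the leading term of the statistic but not its fluctuations. Calibration requires $\kappa$ or a consistent estimate of it, which we do not construct; the estimator $\hat d$ needs neither. Models without independent components, such as elliptical ones, lie outside Assumption \ref{a1}.

\appendix

\section{Notation and results from the literature}

We mostly drop the index $n$ and put
\[
q=\min\{n,p\},\quad s=\sqrt{np},\quad r=p-d,\quad m=n-d-1,\quad c=m+r,\quad\varepsilon=\sqrt{d/q}.
\]
Thus $qc\asymp s^2$, $s\lesssim c$ and $\varepsilon\to0$. By passing to subsequences, we may assume that $p/n$ has a limit $\gamma\in[0,\infty]$, and that either $p\le n$ throughout or $p>n$ throughout. Inequalities are meant for large $n$, and $\lesssim$ hides constants depending only on $\gamma$ and the entry distribution.

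We write $\phi_j(A)$ for the $j$th largest eigenvalue, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. A scalar added to a matrix stands for a multiple of the identity. A prime denotes transposition without conjugation.

\begin{enumerate}
\item[(R1)] Let $l_j=\phi_j(ZZ')$. Then $(l_1-n-p)/s\to_p2$ (Yin et al., 1988; Chen and Pan, 2012). The measure $s^{-2}\sum_jl_j\delta_{(l_j-n-p)/s}$ converges weakly in probability to the semicircle law on $[-2,2]$. For $\gamma\in(0,\infty)$, this is the theorem of Mar\v cenko and Pastur (1967) after a change of variable. For $\gamma\in\{0,\infty\}$, it is that of Bai and Yin (1988), applied to $Z$ or $Z'$, since the weights are $\{1+o(1)\}/q$ on bounded sets. As all weights are $O_p(1/q)$, it follows that $(l_j-n-p)/s\to_p2$ whenever $j=o(q)$.

\item[(R2)] Let $a_i\in\mathbb R^k$ be i.i.d.\ with $\E a_ia_i'=I$ and $\E(b'a_i)^4\le C|b|^4$ for all $b$. With probability at least $1-2e^{-t}$, $\phi_k(\sum_{i\le n}a_ia_i')\ge n-C'\sqrt{n(k+t)}$, where $C'$ depends only on $C$ (Oliveira, 2013, Theorem 3.1).

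\item[(R3)] Partial sums $A_i$ of i.i.d.\ elements of a Banach space satisfy $\PP(\max_{i\le n}\|A_i\|>t)\le C\,\PP(\|A_n\|>t/C)$ for a universal $C$ (Montgomery-Smith, 1993).

\item[(R4)] For Gaussian $Z$, $\xi_n\rightsquigarrow\mathcal N(1,4)$ for every $\gamma\in[0,\infty]$ (Ledoit and Wolf, 2002; Birke and Dette, 2005).

\item[(R5)] Consider multilinear polynomials of fixed degree and unit variance in independent standardized variables with bounded third absolute moments. Suppose that the sum of the squared coefficients involving any one variable tends to zero uniformly. Then replacing the variables by standard normal ones changes the distribution function by $o(1)$ (Mossel et al., 2010, Theorem 2.1).

\item[(R6)] If $\Xi$ is a standard Gaussian matrix with $k$ columns and $A$ is non-random, then $\E\|\Xi'A\Xi-\tr A\|\lesssim\sqrt k\|A\|_F+k\|A\|$. This is the Hanson--Wright inequality (Rudelson and Vershynin, 2013) with a union bound over a $1/4$-net of the unit sphere.
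\end{enumerate}

\section{Proofs}

By the invariance of $g_{n,k}$, we may take $\mu=0$, $\sigma^2=1$ and $\Gamma=\diag(\Lambda^{1/2},I_r)(V_1,V_2)'$, where $(V_1,V_2)$ is orthogonal and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. To each $z\in\mathbb R^p$ we attach
\[
y=\binom{1}{V_1'z}\in\mathbb R^{d+1},\qquad u=V_2'z\in\mathbb R^r,\qquad v=\binom yu.
\]
The constant coordinate accounts for the centering of $S_n$. Since $v$ is an orthogonal image of $(1,z')'$, every complex matrix $A$ satisfies
\begin{equation}\label{quad}
\E v'Av=\tr A,\qquad \|v'Av-\tr A\|_2\lesssim\|A\|_F,
\end{equation}
both when $z$ is distributed as $z_1$ and when it is standard normal.

For a sample of $n-1$ or $n$ vectors $z$, let $Y$ and $U$ be the matrices with columns $y$ and $u$, and set
\[
W=\begin{pmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{pmatrix}=\begin{pmatrix}YY'&YU'\\UY'&UU'\end{pmatrix},\qquad G=Y'Y+U'U,
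\]
\[
B=W_{21}W_{11}^{-1},\qquad M=W_{22}-BW_{12},\qquad R=(-B,I_r),\qquad\Pi=\diag(0_{d+1},I_r).
\]
Given a constant $C_0$, call the sample \emph{good} if $\phi_{d+1}(W_{11})\ge n/4$ and
\[
\|W-n\|\le C_0s\quad\text{when }p\le n,\qquad \|G-p\|\le C_0s\quad\text{when }p>n.
\]

Let $\tilde Z=(\tilde z_1,\dots,\tilde z_n)$ be standard Gaussian and independent of $Z$. A tilde marks quantities computed from $\tilde Z$. Define the hybrid samples $\mathcal Z_i=(z_1,\dots,z_i,\tilde z_{i+1},\dots,\tilde z_n)$, $0\le i\le n$, and for $i\ge1$ let $\mathcal Z_i^-$ be $\mathcal Z_i$ without $z_i$. Let $\mathcal G$ be the event that all these samples are good.

Five lemmas precede the proof of Theorem \ref{t1}.

\begin{lemma}\label{l1}
If $C_0$ is large enough, then $\PP(\mathcal G)\to1$. Moreover, $\|W_{11}\|=O_p(n)$ for the sample $Z$.
\end{lemma}

\begin{proof}
Every hybrid contains either the first $\lfloor n/2\rfloor$ vectors $z_i$ or the last $\lfloor n/2\rfloor$ vectors $\tilde z_i$. Hence (R2) with $t=\sqrt n$ gives the lower bound on $W_{11}$ for all hybrids at once.

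Let $p\le n$. By (R1) and (R2), $\|ZZ'-n\|\lesssim s$ with probability tending to one. By Chebyshev's inequality, $|\sum_iz_i|^2/s^2\to_p1$. Thus $\|\sum_i(v_iv_i'-I)\|\lesssim s$ with probability tending to one, and likewise for $\tilde Z$. By (R3) the bound extends to all initial and all final partial sums, and so to all hybrids.

Let $p>n$. Now (R1) and (R2) bound $\|Z'Z-p\|$ and $\|\tilde Z'\tilde Z-p\|$ by a multiple of $s$, with probability tending to one. The same holds for $\|Z'\tilde Z\|$: given $Z$, this matrix is distributed as $(Z'Z)^{1/2}$ times an $n\times n$ standard Gaussian matrix. For each hybrid, $G$ is a principal submatrix of $(Z,\tilde Z)'(Z,\tilde Z)$ plus a matrix of ones, whose norm is at most $n\le s$. The first claim follows.

For the second claim we use the barrier method, as in Srivastava and Vershynin (2013). Suppose that $A\ge0$, $b>\|A\|$ and $\tr(b-A)^{-1}\le1/4$, and put $P_t=(b+t-A)^{-1}$. Call an integer $t\ge1$ feasible for $y$ if
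\[
y'P_ty\le1/2\qquad\text{and}\qquad y'P_t^2y\le(t/2)\tr P_t^2.
\]
For such a $t$ we have $b+t>\|A+yy'\|$ and
\[
\tr(b+t-A-yy')^{-1}=\tr P_t+\frac{y'P_t^2y}{1-y'P_ty}\le\tr P_t+t\tr P_t^2\le\tr P_0\le\tfrac14.
\]
By \eqref{quad}, $t$ is infeasible with probability $\lesssim\tr P_t^2+t^{-2}$. Since $\sum_{t\ge1}\tr P_t^2\le\int_0^\infty\tr P_t^2\,dt=\tr P_0$, the smallest feasible $t$ has bounded expectation. Start from $A=0$ and $b=4(d+1)$, and add $y_1,\dots,y_n$ in turn. This gives $\E\|W_{11}\|\lesssim d+n$.
\end{proof}

\begin{lemma}\label{l2}
For a good sample, $M=DD'$ for a matrix $D$ with at most $\min\{q,r\}$ columns, and
\[
\|D'D-c\|\lesssim s,\qquad\|B\|\lesssim s/n,\qquad\|D'B\|\lesssim\sqrt p,\qquad\|D'R\|\lesssim\sqrt c,
\]
\[
\|B'B-rW_{11}^{-1}\|\lesssim s/n,\qquad\|B'B+I-cW_{11}^{-1}\|\lesssim s/n.
\]
\end{lemma}

\begin{proof}
If $p\le n$, take $D=M^{1/2}$. We have $\|W_{21}\|\lesssim s$ and $\|W_{11}^{-1}\|\le4/n$, so $\|B\|\lesssim s/n\le1$ and $\|M-n\|\lesssim s$. Also $|c-n|\le p\le s$, whence $\|I-cW_{11}^{-1}\|\lesssim s/n$. All the bounds follow.

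If $p>n$, take $D=UO$, where the columns of $O$ form an orthonormal basis of the kernel of $Y$. With $P=Y'W_{11}^{-1}$, we have $\|P\|^2\le4/n$ and
\[
D'D=O'GO,\qquad D'B=O'(G-p)P,\qquad B'B+I-pW_{11}^{-1}=P'(G-p)P.
\]
The bounds follow because $|c-p|$ and $|r-p|$ are at most $n\le s$.
\end{proof}

Fix a good sample $\mathcal Z$ of size $n-1$. A scalar or vector function $F(z)$ is called \emph{$\delta$-admissible} if there are a constant $F_0$ and functions $\alpha$ and $\varrho\ge0$ such that
\[
|F(z)-F_0-\alpha(z)|\le\varrho(z)\quad\text{whenever the sample }(\mathcal Z,z)\text{ is good},
\]
and such that, under both distributions of $z$,
\[
\E\alpha=0,\qquad\|\alpha\|_2\le\delta/\sqrt n,\qquad\E\varrho\le\delta/n.
\]
In our applications, $F_0$, $\alpha$ and $\varrho$ are explicit measurable functions of $\mathcal Z$.

\begin{lemma}\label{l3}
Let $F$ be a symmetric function of good samples of size $n$. If $F(\mathcal Z,\cdot)$ is $\delta$-admissible for every good $\mathcal Z$ of size $n-1$, then $\E\,1_{\mathcal G}|F(Z)-F(\tilde Z)|\le4\delta$.
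\end{lemma}

\begin{proof}
Let $\alpha_i,\varrho_i$ be the functions belonging to $\mathcal Z_i^-$, and set them to zero if that sample is not good. On $\mathcal G$, summing the differences $F(\mathcal Z_i)-F(\mathcal Z_{i-1})$ gives
\[
|F(Z)-F(\tilde Z)|\le\Big|\sum_i\alpha_i(z_i)\Big|+\Big|\sum_i\alpha_i(\tilde z_i)\Big|+\sum_i\{\varrho_i(z_i)+\varrho_i(\tilde z_i)\}.
\]
The terms $\alpha_i(z_i)$ are martingale differences for $\sigma(\tilde Z,z_1,\dots,z_i)$. The terms $\alpha_i(\tilde z_i)$, taken in reverse order, are martingale differences for $\sigma(Z,\tilde z_i,\dots,\tilde z_n)$. So each of the first two sums has $L^2$ norm at most $\delta$. The last has mean at most $2\delta$.
\end{proof}

For a symmetric matrix $A$ with $t_1=\tr A$ and $t_2=\tr A^2$, put $L_{a,b}(A)=t_2-2(a+b)t_1+(a+b)ab$. Then
\begin{equation}\label{lin}
\frac{ab\,t_2}{t_1^2}-a-b=\frac{ab\,L_{a,b}(A)-(a+b)(t_1-ab)^2}{t_1^2}.
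\end{equation}

\begin{lemma}\label{l4}
We have $\xi_n\rightsquigarrow\mathcal N(1+\kappa,4)$. For the sample $Z$,
\[
\tr M-mr=O_p(s),\qquad L_{r,m}(M)/s^2=\xi_n+o_p(1).
\]
\end{lemma}

\begin{proof}
\emph{White noise.} Let $X$ be an $a\times b$ matrix with entries as in Assumption \ref{a1}, where $a,b\to\infty$. Put $Q(X)=\sum_{k\ne l}\sum_{i\ne j}X_{ki}X_{kj}X_{li}X_{lj}$. Expanding the traces gives
\begin{align}
L_{a,b}(XX')&=Q(X)+\sum_k(|X_{k\cdot}|^2-b)^2+\sum_i(|X_{\cdot i}|^2-a)^2-\sum_{k,i}X_{ki}^4\notag\\
&=Q(X)+ab\{1+\kappa+o_p(1)\}.\label{white}
\end{align}
The second line is the weak law of large numbers. It applies because $(|X_{k\cdot}|^2-b)^2/b$ has mean $2+\kappa$ and converges in distribution to $(2+\kappa)\chi_1^2$, and is therefore uniformly integrable; the same holds for columns.

Since $\tr ZZ'-s^2=O_p(s)$ and $Q(Z)=O_p(s^2)$, equations \eqref{lin} and \eqref{white} give
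\[
\xi_n=L_{p,n}(ZZ')/s^2+o_p(1)=Q(Z)/s^2+1+\kappa+o_p(1).
\]
By (R4), $Q(\tilde Z)/s^2\rightsquigarrow\mathcal N(0,4)$. Now $Q(Z)/4$ is a sum of $\binom p2\binom n2$ orthonormal monomials, and each variable appears in a fraction $4/(np)$ of them. Hence (R5) transfers the limit to $Q(Z)$, which proves the first claim.

\emph{Gaussian data.} Here $\tilde U$ is independent of $\tilde Y$. Let $O$ be an orthonormal basis of the kernel of $\tilde Y$, and let $\Xi=\tilde U\tilde Y'\tilde W_{11}^{-1/2}$. Then $(\Xi,\tilde UO)$ is an $r\times n$ standard Gaussian matrix independent of $\tilde Y$, and
\begin{equation}\label{gauss}
\tilde B=\Xi\tilde W_{11}^{-1/2},\qquad\tilde M=(\tilde UO)(\tilde UO)',\qquad\tilde U\tilde U'=\Xi\Xi'+\tilde M.
\end{equation}
In particular, $\tr\tilde M-mr=O_p(s)$. Deleting at most $d+1$ rows or columns changes $Q$ by a centered variable of variance $O(s^4d/q)$. Apply \eqref{white} first to $(V_1,V_2)'\tilde Z$ and its submatrix $\tilde U$, and then to $(\Xi,\tilde UO)$ and its submatrix $\tilde UO$. This gives $F(\tilde Z)=o_p(1)$, where
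\[
F=\{L_{r,m}(M)-L_{p,n}(ZZ')\}/s^2.
\]

\emph{Replacement.} By Lemma \ref{l3}, it remains to show that $\tr M/s$ is $O(1)$-admissible and that $F$ is $O(\varepsilon)$-admissible. For the rest of the proof, $Z,M,R,\dots$ refer to a fixed good sample of size $n-1$. Adding $z$ gives the usual least squares update
\begin{equation}\label{update}
M^+=M+\beta Rvv'R',\qquad\beta=(1+\eta)^{-1},\qquad\eta=y'W_{11}^{-1}y.
\end{equation}
Define
\begin{align*}
X_1&=(|Rv|^2-r-r\eta)/s,&X_1^0&=(|z|^2-p)/s,\\
X_2&=v'R'(M-m)Rv/s^2,&X_2^0&=z'(ZZ'-n)z/s^2.
\end{align*}
Up to terms that do not depend on $z$,
\begin{equation}\label{incr}
\tr M^+/s=\beta X_1,\qquad F=2(\beta X_2-X_2^0)+(\beta X_1)^2-(X_1^0)^2.
\end{equation}
Write $\bar X=\E X$ and $\dot X=X-\bar X$. For quadratic forms, $\bar X$ is the same under both distributions of $z$. We claim that, for $j=1,2$,
\begin{equation}\label{sizes}
\begin{gathered}
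\bar\eta+|\bar X_1|\lesssim\varepsilon^2,\qquad|\bar X_2|\lesssim1,\qquad\|\dot X_j^0\|_2\lesssim n^{-1/2},\\
\|\dot\eta\|_2+\|\dot X_j-\dot X_j^0\|_2\lesssim\varepsilon n^{-1/2}.
\end{gathered}
\end{equation}
These bounds follow from \eqref{quad} and Lemma \ref{l2}, as we now check.

The bounds for $\eta$ and $X_1^0$ are immediate. For the means,
\[
|\bar X_1|=\frac{|\tr(B'B-rW_{11}^{-1})|}s\lesssim\frac dn,\qquad
|\bar X_2|\le\frac{\|D'R\|_F^2+m\|R\|_F^2}{s^2}\lesssim1.
\]
The norm $\|ZZ'-n\|_F$ is $\lesssim s\sqrt p$ if $p\le n$, and $\lesssim p\sqrt n+n\sqrt p$ if $p>n$. Both are $\lesssim s^2/\sqrt n$, which settles $X_2^0$.

Up to a constant, $s(X_1-X_1^0)$ equals $-|y|^2-2u'By+y'(B'B-rW_{11}^{-1})y$. This form has rank $O(d)$ and norm $\lesssim1+s/n\lesssim s/\sqrt{nq}$, which settles $X_1-X_1^0$.

Finally, the matrix of the form $s^2(X_2-X_2^0)$ in $v$ has lower right block $d+1-BW_{12}$. It is therefore $(d+1)\Pi$ plus a matrix of rank at most $3(d+1)$. Both $\|R'(M-m)R\|$ and $\|ZZ'-n\|$ are $\lesssim\max\{s,p\}=s^2/\sqrt{nq}$. For the former, use $\|R\|^2\|M-m\|$ if $p\le n$ and $\|D'R\|^2+m\|R\|^2$ if $p>n$. The Frobenius norm of the form is thus $\lesssim d\sqrt p+s^2\sqrt{d/(nq)}\lesssim s^2\varepsilon/\sqrt n$. This proves \eqref{sizes}.

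Let $\beta_0=(1+\bar\eta)^{-1}$. Since $\eta\ge0$, Taylor's formula gives
\[
|\beta X_j-\beta_0\bar X_j-(\beta_0\dot X_j-\beta_0^2\bar X_j\dot\eta)|\le|\bar X_j|\dot\eta^2+|\dot\eta\dot X_j|.
\]
By \eqref{sizes}, $\beta X_1$ is $O(1)$-admissible and $\beta X_2-X_2^0$ is $O(\varepsilon)$-admissible.

For the squares in \eqref{incr}, note that $|X_1^0|\lesssim1$ when the enlarged sample is good. Indeed, $|v|^2=\|W^+-W\|\lesssim s$ if $p\le n$, and $|v|^2-p$ is a diagonal entry of $G^+-p$ if $p>n$. Put $a=\beta_0\bar X_1$ and
\[
\omega=\beta X_1-a-X_1^0=(\beta-\beta_0)\bar X_1+\beta(\dot X_1-X_1^0)+(\beta-1)X_1^0.
\]
As $1-\beta\le\bar\eta+|\dot\eta|$, for a good enlarged sample we have
\[
|\omega|\lesssim|\dot\eta|+|\dot X_1-X_1^0|+\bar\eta|X_1^0|.
\]
The right side has $L^2$ norm $\lesssim\varepsilon/\sqrt n$. Since $|a|\lesssim\varepsilon^2$, every term on the right of
\[
(\beta X_1)^2-(X_1^0)^2=2a\beta X_1-a^2+2X_1^0\omega+\omega^2
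\]
is $O(\varepsilon)$-admissible, which completes the proof.
\end{proof}

Let $[A]_*$ be the block of $A$ formed by rows and columns $2,\dots,d+1$, and let $B_*$ be $B$ without its first column. For a good sample, define
\[
H=\frac{D'D-c}s,\quad E=\frac{\sqrt n}sD'B_*,\quad N_1=n[W_{11}^{-1}]_*,\quad N_0=\frac ns[cW_{11}^{-1}-B'B-I]_*.
\]
By Lemma \ref{l2} these matrices have bounded norms, and $0<N_1\le4$. Put
\[
N(w)=N_0+wN_1+E'(H-w)^{-1}E.
\]
Fix a circle $\mathcal C=\{|w|=K_0\}$ with $K_0\ge3$, such that $K_0\ge\|H\|+1$ for all good samples and $|c+sw|\gtrsim c$ on $\mathcal C$. This is possible because $c/s$ converges in $[2,\infty]$. Let $\nu=\nu(w)$ be the solution of $\nu+1/\nu=w$ with $|\nu|>1$. Then $\nu-w$ is the Stieltjes transform of the semicircle law.

\begin{lemma}\label{l5}
Uniformly in $w\in\mathcal C$ and $j\le d$, we have $\E\,1_{\mathcal G}|N_{jj}(w)-\tilde N_{jj}(w)|\lesssim q^{-1/2}$. Moreover, with $e_j$ the standard basis vectors, for each $w\in\mathcal C$,
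\[
\max_{j\le d}\E\,1_{\mathcal G}|\{N(w)-\nu\}e_j|^2\to0.
\]
\end{lemma}

\begin{proof}
Put $x=c+sw$ and $\mathcal R=x(W-x\Pi)^{-1}$. Block inversion gives $\mathcal R=\diag(xW_{11}^{-1},0)+xR'(M-x)^{-1}R$. Also $x(M-x)^{-1}=-I+s^{-1}D(H-w)^{-1}D'$. Therefore
\begin{equation}\label{res}
\mathcal R=\begin{pmatrix}xW_{11}^{-1}-B'B&B'\\B&-I\end{pmatrix}+\frac1sR'D(H-w)^{-1}D'R,\qquad N(w)=\frac ns([\mathcal R]_*-I).
\end{equation}
Let $A$ consist of rows $2,\dots,d+1$ of $\mathcal R$. By Lemma \ref{l2},
\begin{align*}
\|A\|&\lesssim1+s/n+\sqrt{pc}/s\lesssim\sqrt{c/n},\\
\|\mathcal R\|_F&\lesssim\sqrt d(1+s/n)+\sqrt p+c\sqrt q/s\lesssim\sqrt c.
\end{align*}

Now add $z$ to a good sample of size $n-1$, and suppose that the result is good. The Sherman--Morrison formula and the matrix determinant lemma give
\[
N^+-N=-\frac ns\,\frac{Avv'A'}\psi,\qquad\psi=x+v'\mathcal Rv=x(1+\eta)\frac{\det(M^+-x)}{\det(M-x)}.
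\]
We show that $|\psi|\ge c_1\sqrt{nc}$ for a constant $c_1>0$. If $p\le n$, this follows from $|x|\gtrsim c$ and, by \eqref{update},
\[
\left|\frac{\det(M-x)}{\det(M^+-x)}\right|=|1-\beta v'R'(M^+-x)^{-1}Rv|\le1+\frac{\|M^+-M\|}s\lesssim1.
\]
If $p>n$, put $D_+=(D,\sqrt\beta Rv)$. This matrix has $m$ columns and $D_+D_+'=M^+$, so $D_+'D_+$ has the eigenvalues of $c+sH^+$. Then
\[
\frac{1+\eta}\psi=-\frac{\det(D'D-x)}{\det(D_+'D_+-x)}
\]
is a diagonal entry of $(x-D_+'D_+)^{-1}$. Hence $|\psi|\ge s\gtrsim\sqrt{nc}$.

We may thus replace $1/\psi$ by $\chi(\psi)=\psi^*/\max\{|\psi|^2,c_1^2nc\}$, where $\psi^*$ is the complex conjugate. On the whole plane, $|\chi|\lesssim(nc)^{-1/2}$ and $\chi$ has Lipschitz constant $\lesssim(nc)^{-1}$. By \eqref{quad},
\[
\|\chi(\psi)-\chi(\E\psi)\|_2\lesssim(nc)^{-1/2}n^{-1/2},
\]
and every entry of $Avv'A'$ has $L^2$ norm $\lesssim c/n$. Up to a constant matrix, $N^+$ equals
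\[
-\frac ns\chi(\E\psi)(Avv'A'-AA')-\frac ns\{\chi(\psi)-\chi(\E\psi)\}Avv'A'.
\]
Take the first term as $\alpha$, and bound the mean modulus of the second by the Cauchy--Schwarz inequality. Since $(n/s)(c/n)(nc)^{-1/2}\asymp(nq)^{-1/2}$, each entry of $N^+$ is $O(q^{-1/2})$-admissible and each column is $O(\varepsilon)$-admissible. Lemma \ref{l3} gives the first claim, together with $\E\,1_{\mathcal G}|(N-\tilde N)e_j|\lesssim\varepsilon$.

As $N$ and $\tilde N$ are bounded on $\mathcal G$, it remains to show that $\|\tilde N-\nu\|\to_p0$. By \eqref{gauss},
\[
\tilde N=\frac ns\Big[\tilde W_{11}^{-1/2}\big\{x-\tilde W_{11}-\Xi'\Xi+\Xi'\tilde M(\tilde M-x)^{-1}\Xi\big\}\tilde W_{11}^{-1/2}\Big]_*.
\]
The first row of $\tilde W_{11}-n$ has norm $O_p(\sqrt{nd})$. So (R6) gives $\|\tilde W_{11}-n\|=O_p(\sqrt{nd})$ and $\|\Xi'\Xi-r\|=O_p(\sqrt{pd})$, both of which are $o_p(s)$. Also $x-n-r=sw-d-1$. For a good sample, the matrix $s^{-1}\tilde M(\tilde M-x)^{-1}$ has rank at most $q$ and norm $\lesssim1/q$. Its trace tends to $\nu-w$ in probability, by (R1) applied to $\tilde UO$. Applying (R6) conditionally on $\tilde M$, we find that the matrix in braces is $s\nu+o_p(s)$ in norm. The claim follows.
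\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We work on $\mathcal G$, with the sample $Z$.

\emph{Step 1: a block matrix.} Let $\Theta=\diag(\theta_1,\dots,\theta_d)=(n/s)(\Lambda-I)$ and
\[
J(\Theta)=\begin{pmatrix}N_1^{-1/2}(\Theta-N_0)N_1^{-1/2}&N_1^{-1/2}E'\\EN_1^{-1/2}&H\end{pmatrix}.
\]
Let $k$ be the size of $H$, and put $x=c+sw$. Centering the data amounts to taking the Schur complement of the first entry of $W$. Hence, by \eqref{res} and up to nonzero factors free of $x$,
\begin{align*}
\det\{(n-1)S_n-x\}&\propto\det\{W-x\diag(0,\Lambda^{-1},I_r)\}\\
&\propto\det(M-x)\det(\Lambda-[\mathcal R]_*)\\
&\propto x^{r-k}\det(H-w)\det\{\Theta-N(w)\}\\
&\propto x^{r-k}\det\{J(\Theta)-w\}.
\end{align*}
So the eigenvalues of $(n-1)S_n$ are those of $c+sJ(\Theta)$, followed by $r-k$ zeros. Likewise, those of $M$ are the eigenvalues of $c+sH$, followed by $r-k$ zeros.

For $t\ge0$ and $\ell=1,2$, put
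\[
\Theta_t=\diag(\max\{\theta_j,t\}),\qquad J_t=J(\Theta_t),\qquad\Psi_\ell(t)=\sum_{i>d}\phi_i(J_t)^\ell-\tr H^\ell.
\]
Let $t_1$ and $t_2$ be the sum and the sum of squares of the $r$ smallest eigenvalues of $(n-1)S_n$, and let $L=t_2-2ct_1+cmr$. Then
\begin{equation}\label{compare}
t_1=\tr M+s\Psi_1(0),\qquad L=L_{r,m}(M)+s^2\Psi_2(0).
\end{equation}

\emph{Step 2: strong spikes.} Choose a constant $K$ that exceeds both $2\max_{\mathcal C}|\nu|$ and, for all good samples, $2(\|N_0\|+K_0\|N_1\|+\|E\|^2)$. Since $h$ is decreasing,
\[
\tr\Theta_K^{-2}\le\Delta,\qquad\tr\Theta_K^{-1}\le\sqrt{d\Delta}.
\]
On $\mathcal C$ we have $\|\Theta_K^{-1}N\|\le1/2$. Thus $\det(I-\Theta_K^{-1}N)$, which is proportional to $\det(J_K-w)/\det(H-w)$, has a single-valued logarithm there. By the argument principle, exactly $k$ eigenvalues of $J_K$ lie inside $\mathcal C$. They are the $k$ smallest, because the upper left block of $J_K$ exceeds $K_0$ and so $\phi_d(J_K)>K_0$. The residue theorem and integration by parts now give
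\begin{equation}\label{contour}
\Psi_\ell(K)=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\ell w^{\ell-1}\sum_{a\ge1}\frac1a\tr\{(\Theta_K^{-1}N)^a\}\,dw.
\end{equation}
In particular, $|\Psi_1(K)|\lesssim\tr\Theta_K^{-1}\le\sqrt{d\Delta}$.

Take $\ell=2$ and consider first the term $a=1$. By Lemma \ref{l5}, replacing $N$ by $\tilde N$ changes it by $O_p(\sqrt{d\Delta/q})$. After this replacement it equals
\[
-2\tr(\Theta_K^{-1}\tilde E'\tilde H\tilde E)=-\frac{2n}{s^3}\tr\{\Theta_K^{-1}\tilde B_*'\tilde M(\tilde M-c)\tilde B_*\}.
\]
By \eqref{gauss}, given $\tilde Y$ and $\tilde M$, each column of $\tilde B$ is a centered spherical Gaussian vector with coordinate variance at most $\|\tilde W_{11}^{-1}\|=O_p(1/n)$. The conditional mean of the modulus of the right side is therefore at most
\[
O_p(1)\sqrt{d\Delta}\,s^{-3}\{|\tr\tilde M(\tilde M-c)|+\|\tilde M(\tilde M-c)\|_F\}.
\]
By Lemma \ref{l4}, $\tr\tilde M(\tilde M-c)=L_{r,m}(\tilde M)+c(\tr\tilde M-mr)=O_p(cs)$. By Lemma \ref{l2}, the Frobenius norm is $O_p(cs\sqrt q)$. So the term $a=1$ is $O_p(\sqrt{d\Delta/q})=o_p(1+\Delta)$.

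For $a\ge2$, telescoping the difference of powers gives
\[
|\tr\{(\Theta_K^{-1}N)^a\}-\nu^a\tr\Theta_K^{-a}|\lesssim a2^{-a}\|\Theta_K^{-1}\|_F\|\Theta_K^{-1}(N-\nu)\|_F.
\]
Since $N$ is symmetric, $\|\Theta_K^{-1}(N-\nu)\|_F^2=\sum_j(\Theta_K)_{jj}^{-2}|(N-\nu)e_j|^2$. By Lemma \ref{l5} and dominated convergence, replacing $N$ by $\nu$ in all these terms changes \eqref{contour} by $o_p(\Delta)$. Because $2w\,dw=2(\nu-\nu^{-3})\,d\nu$, the integral $(2\pi\mathrm i)^{-1}\oint2w\nu^a\,dw$ is $-2$ for $a=2$ and $0$ for $a>2$. Hence
\begin{equation}\label{strong}
\Psi_2(K)=-\sum_{j\le d}h(\max\{\theta_j,K\})+o_p(1+\Delta).
\end{equation}

\emph{Step 3: weak spikes.} Let $d_0$ be the number of $j$ with $\theta_j<K$, so that $d_0\le\min\{d,K^2\Delta\}$. By Lemma \ref{l1}, $\|N_1^{-1}\|\le\|W_{11}\|/n=O_p(1)$. It therefore suffices to work on the event that $\|N_1^{-1}\|$ is below an arbitrary fixed constant, on which the constants in this step may depend.

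On this event the vectors $f_j=(e_j'N_1^{-1/2},0)'$ are bounded. So are the eigenvalues $\phi_i(J_t)$ with $i>d$, because they are at most $\phi_1(H)$ and $J_t$ dominates the bounded matrix $J(0)$. The path $J_t$ is piecewise linear, with derivative $\sum_{j:\theta_j<t}f_jf_j'$. Thus $\Psi_\ell$ is Lipschitz, and for almost every $t$ first-order perturbation theory gives
\[
\Psi_\ell'(t)=\ell\sum_{j:\theta_j<t}I_{\ell j}(t),\qquad I_{\ell j}(t)=\sum_{i>d}\phi_i(J_t)^{\ell-1}(a_i'f_j)^2,
\]
where $(a_i)$ is a suitable orthonormal eigenbasis of $J_t$. The $I_{\ell j}$ are bounded. With Step 2, this gives
\begin{equation}\label{psi1}
\Psi_1(0)=O_p(\sqrt{d\Delta}+d_0)=O_p(\sqrt{d\Delta}).
\end{equation}

Fix $t\in(0,K)$ and any sequence of indices $j$ with $\theta_j<t$. The measure $\pi_{j,t}=\sum_i(a_i'f_j)^2\delta_{\phi_i(J_t)}$ has Stieltjes transform
\[
f_j'(J_t-w)^{-1}f_j=e_j'(\Theta_t-N)^{-1}e_j=\frac{1+e_j'(\Theta_t-N)^{-1}(N-\nu)e_j}{t-\nu}.
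\]
For $\operatorname{Im}w>0$ we have $\|(\Theta_t-N)^{-1}\|\le\|N_1^{-1}\|/\operatorname{Im}w$. By Lemma \ref{l5}, the transform therefore tends in probability to $1/(t-\nu)$ at each point of the upper half of $\mathcal C$. Hence $\pi_{j,t}$ converges vaguely in probability to the measure $\pi_t$ with this transform.

By Stieltjes inversion, $\pi_t$ consists of the density $\sqrt{4-y^2}/\{2\pi(1+t^2-ty)\}$ on $[-2,2]$ and, if $t>1$, an atom of mass $1-t^{-2}$ at $t+1/t$. Expanding the transform at infinity shows that its mean is $t$. Subtracting the atom, we obtain
\[
\int_{[-2,2]}y\,\pi_t(dy)=\min\{t,t^{-3}\}=-h'(t)/2.
\]

We next locate the cut between $i\le d$ and $i>d$. The matrix $W_{22}$ is a compression of $ZZ'$ of codimension $d$, and $W_{22}-M$ is positive semidefinite of rank at most $d+1$. So
\[
\phi_{3d+1}(ZZ')\le\phi_d(M)\le\phi_1(M)\le\phi_1(ZZ').
\]
By (R1), $\phi_1(H)$ and $\phi_d(H)$ tend to $2$ in probability. Interlacing gives $\phi_{d+1}(J_t)\le\phi_1(H)$ and $\phi_d(J_t)\ge\phi_d(H)$. Thus, for each $\delta\in(0,1)$, with probability tending to one and for every choice of eigenbasis,
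\[
\Big|I_{2j}(t)-\int_{y\le2}y\,\pi_{j,t}(dy)\Big|\le3\pi_{j,t}([2-\delta,2+\delta]).
\]
The supports of the $\pi_{j,t}$ are uniformly bounded below, and $\pi_t$ has no atom at $2$. It follows that $I_{2j}(t)\to_p-h'(t)/2$. As the sequence of indices was arbitrary, the convergence is uniform in $j$. Bounded convergence now gives
\[
\Psi_2(K)-\Psi_2(0)=\sum_{j:\theta_j<K}\{h(\theta_j)-h(K)\}+o_p(d_0).
\]
With \eqref{strong}, this yields $\Psi_2(0)=-\Delta+o_p(1+\Delta)$.

\emph{Step 4: conclusion.} Combining this with Lemma \ref{l4}, \eqref{compare} and \eqref{psi1}, we get
\begin{equation}\label{final}
t_1-mr=O_p(s\sqrt{1+d\Delta}),\qquad L/s^2=\xi_n-\Delta+o_p(1+\Delta).
\end{equation}
We have $mr/s^2\to1$. Since $\Delta\le2d$ and $d=o(s)$, also $t_1/s^2\to_p1$. Moreover,
\[
c(t_1-mr)^2/s^4=O_p\{(1+d\Delta)/q\}=o_p(1+\Delta).
\]
As $g_{n,d}=mr\,t_2/t_1^2-m-r$, the theorem follows from \eqref{lin}.
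\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Parts i) and ii) are immediate. Applied along subsequences on which $\Delta_n$ converges in $[0,\infty]$, they show that the limit in iii) holds exactly when $\Delta_n\to0$. This is equivalent to \eqref{iff}, because $h(t)=t^{-2}$ for $t>1$, and both functions are at least $1$ for $t\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For $1\le j\le d$, the statistic $g_{n,d-j}$ is the left side of \eqref{lin} with $(a,b)=(r+j,m+j)$, after $j$ further eigenvalues have been included in $t_1$ and $t_2$. Let $g(j,\tau)$ be its value when all these eigenvalues equal $c+s\tau$. Direct expansion gives
\begin{equation}\label{gj}
g(j,\tau)=\frac{(m+j)(r+j)L_j-(c+2j)(t_1-mr+js\tau-j^2)^2}{(t_1+jc+js\tau)^2},
\end{equation}
where
\[
L_j=L+js^2\tau^2-2jmr-4j(t_1-mr)-4j^2s\tau-j^2c+2j^3.
\]

In case i), interlacing and $N_1\le4$ give, on $\mathcal G$,
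\[
\phi_d\{J(\Theta)\}\ge(\theta_d-\|N_0\|)/4\ge\tau,\qquad\text{where }\tau:=\tau_n/5\to\infty.
\]
So the $j$ added eigenvalues are at least $c+s\tau$. Replacing them by their mean cannot increase the statistic. The function $l\mapsto(t_2+jl^2)/(t_1+jl)^2$ is increasing for $l\ge t_2/t_1$, and $t_2/t_1\le c+s\|H\|\le c+s\tau$. Hence $g_{n,d-j}\ge g(j,\tau)$.

By \eqref{final}, $d=o(q)$ and $\Delta=o(\tau^2)$, the numerator in \eqref{gj} is $js^4\tau^2\{1+o_p(1)\}$, uniformly in $j\le d$. Since $js\tau\le s^2/5$ and $jc=o(s^2)$, the denominator is at most $\{36/25+o_p(1)\}s^4$. Thus $\min_jg_{n,d-j}\ge\{1/36+o_p(1)\}\tau_n^2$, which proves i).

In case ii), Weyl's inequality gives
\[
|\phi_d\{J(\Theta)\}|\le\|J(0)\|+\theta_d\|N_1^{-1}\|=O_p(1).
\]
Take $j=1$ and $\tau=\phi_d\{J(\Theta)\}$ in \eqref{gj}. By \eqref{final}, $g_{n,d-1}=O_p(1)-\{1+o_p(1)\}\Delta$, which is bounded above in probability.
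\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
By Theorem \ref{t1}, $\PP(g_{n,d}\le\zeta_n)\to1$. The first two claims then follow from Theorem \ref{t2}. For fixed $d$, if $\theta_{nd}\to\infty$ then $\Delta_n\to0$, so case i) applies with $\zeta_n=\tau_n$. Otherwise case ii) applies along a subsequence.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. \emph{Ann. Probab.} 16, 863--875.
\item Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\item Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.
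\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 494--521.
\item Birke, M. and Dette, H. (2005). A note on testing the covariance matrix for large dimension. \emph{Statist. Probab. Lett.} 74, 281--289.
\item Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 459--552.
\item Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} 48, 1255--1280.
\item Chen, B. B. and Pan, G. M. (2012). Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero. \emph{Bernoulli} 18, 1405--1420.
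\item Hu, J., Zhang, J., Guo, J. and Zhu, J. (2020). Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371.
\item Jiang, D. (2022). A universal test on spikes in a high-dimensional generalized spiked model and its applications. arXiv:2203.06924.
\item John, S. (1971). Some optimal multivariate tests. \emph{Biometrika} 58, 123--127.
\item Ledoit, O. and Wolf, M. (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \emph{Ann. Statist.} 30, 1081--1102.
\item Li, Z. and Yao, J. (2016). Testing the sphericity of a covariance matrix when the dimension is much larger than the sample size. \emph{Electron. J. Stat.} 10, 2973--3010.
\item Liu, Z., Hu, J., Bai, Z. and Song, H. (2023). A CLT for the LSS of large-dimensional sample covariance matrices with diverging spikes. \emph{Ann. Statist.} 51, 2246--2271.
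\item Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 249--271.
\item Mar\v cenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.
\item Montgomery-Smith, S. J. (1993). Comparison of sums of independent identically distributed random vectors. \emph{Probab. Math. Statist.} 14, 281--285.
\item Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\item Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
\item Passemier, D., Li, Z. and Yao, J. (2017). On estimation of the noise variance in high dimensional probabilistic principal component analysis. \emph{J. R. Stat. Soc. B} 79, 51--67.
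\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\item Schott, J. R. (2006). A high-dimensional test for the equality of the smallest eigenvalues of a covariance matrix. \emph{J. Multivariate Anal.} 97, 827--843.
\item Seo, W. (2026). Asymptotics of ultra-high-dimensional generalized spiked sample covariance matrix. arXiv:2604.26178.
\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.
\item Virta, J. (2021). Testing for subsphericity when $n$ and $p$ are of different asymptotic order. \emph{Statist. Probab. Lett.} 179, 109209. arXiv:2101.09711.
\item Wang, Q., Silverstein, J. W. and Yao, J. (2014). A note on the CLT of the LSS for sample covariance matrix from a spiked population model. \emph{J. Multivariate Anal.} 130, 194--207.
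\item Wang, Q. and Yao, J. (2013). On the sphericity test with large-dimensional observations. \emph{Electron. J. Stat.} 7, 2164--2192.
\item Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78, 509--521.
\end{list}

\end{document}
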